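\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}

\title{WHEN DOES TDA MAPPER APPROXIMATE THE PERSISTENT HOMOLOGY OF FINITE-DIMENSIONAL POINT CLOUD DATA?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bungula and Darcy showed that TDA mapper without free-border points is stable when the cover size and the clustering radius grow together. We determine when the resulting barcodes are also correct. Fix a 1-Lipschitz filter on a metric space $Z$ of finite Nagata dimension $q$, for example a subset of a Euclidean space. Call the filter \emph{faithful} in a given degree if, for all finite datasets in $Z$, the single-linkage mapper barcode and the Vietoris--Rips barcode agree up to a uniformly bounded ratio of scales. We prove that the filter is faithful in every degree if and only if it is faithful in degree one, and that this happens if and only if no subset of a bin carries a long-lived loop. The constants are explicit. The same condition makes DBSCAN mapper approximate the degree-Rips barcode for every \textbf{MinPts}, even with free-border points. It follows that a $C^1$ filter on a closed $m$-manifold is faithful exactly when its rank is at least $m-1$ everywhere and no fiber contains a simple closed curve. If $Z$ is doubling, coefficients are rational, and H\"older filters are allowed, the least number of coordinates of a faithful filter is $q-1$ or $q$, and both values occur. Finally, for $n$ points on a compact $m$-dimensional submanifold of Euclidean space, $m$ suitable independent Gaussian filters are faithful up to a factor polylogarithmic in $n$, with high probability.
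\end{abstract}

\section{Introduction}

TDA mapper \cite{SMC} summarizes a point cloud by sorting its points into overlapping bins according to a filter function, clustering each bin, and taking the nerve of the clusters. Loops and voids in this nerve are commonly read as loops and voids in the data. Persistent homology measures such features directly, using the much larger Vietoris--Rips complexes. One would like to know when the two methods give the same answer.

In \cite{BD}, Bungula and Darcy ask how to obtain accurate topological information from mapper when the input is a point cloud. For DBSCAN clustering without free-border points, they construct a bi-filtration in the cover size and the clustering radius $\eps$. They show that a perturbation of the data is absorbed by increasing both parameters, so the diagonal of the bi-filtration is a natural stable summary. Stability alone does not make a summary accurate. A constant filter is stable, and it detects no loops at all.

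Dey, M\'emoli and Wang \cite{DMW1,DMW2} study mapper on topological spaces. They prove that it creates no new homology in degree one, and they observe that this fails in higher degrees. They also interleave multiscale mapper with the \v{C}ech filtration of a pseudometric induced by the filter, which may be very different from the metric of the data. Carri\`ere, Michel and Oudot \cite{CO,CMO} compare mapper with the Reeb graph, which again depends on the filter. The approximate nerve theorems of Govc and Skraba \cite{GS} and of Cavanna and Sheehy \cite{CS} give sufficient conditions for a nerve to have nearly the right barcode. They assume that the intersections in the cover are nearly acyclic in all the relevant degrees.

The closest work on the choice of a filter comes from metric geometry. The Lipschitz light maps of Cheeger and Kleiner \cite{CK} are, in the language of mapper, the filters whose clusters along the diagonal have diameter $O(\eps)$. Such filters are easily seen to give the right barcodes up to a constant factor. David \cite{Da} proved that a space of Nagata dimension $q$ has a Lipschitz light map to $\R^q$ once its metric is raised to any power $\alpha<1$. However, small clusters are not necessary. For the height function on planar data, the clusters can be arbitrarily long, and we will see that the barcodes are nevertheless right up to a constant factor. To our knowledge, no necessary and sufficient condition was known.

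This paper gives such a condition. We fix a 1-Lipschitz filter on a space $Z$ of finite Nagata dimension, and we ask that mapper be right, up to a bounded ratio of scales, on \emph{every} finite dataset in $Z$. There is an obvious obstruction, since a loop that lies inside one bin is invisible to mapper. Our main result, Theorem \ref{main}, says that this is the only obstruction, in every degree and over every field. In particular, a filter that is faithful in degree one is faithful in all degrees. The constants are explicit, so the theorem also applies when $Z$ is a single point cloud and the datasets are its subsamples.

We then use the criterion to decide which filters work and how many are needed. Theorem \ref{smooth} classifies the faithful $C^1$ filters on closed manifolds. Theorem \ref{lower} shows that a doubling space with a faithful filter into $\R^k$, for rational coefficients, has Nagata dimension at most $k+1$. This is a converse to David's theorem whose hypothesis concerns only barcodes in degree one. Together the two results determine the number of H\"older filter functions to within one. Theorem \ref{random} shows that, for Euclidean data of low intrinsic dimension, random filters work at the cost of a polylogarithmic factor. All of our approximations are multiplicative, and we do not obtain factors close to $1$.

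Section \ref{pipe} describes the pipeline and its filtration. Section \ref{crit} proves the criterion, and section \ref{smoothsec} applies it to linear and smooth filters. Section \ref{number} treats the number of filter functions, and section \ref{randsec} treats random filters.

\section{TDA Mapper Along the Diagonal}\label{pipe}

Let $(Z,d)$ be a metric space. A \emph{dataset} is a finite subset of $Z$. An \emph{$\eps$-chain} is a finite sequence of points with consecutive distances at most $\eps$. Chains define \emph{$\eps$-connected} sets and \emph{$\eps$-components} in the usual way. The Vietoris--Rips complex $R_\eps(Y)$ consists of the subsets of $Y$ of diameter at most $\eps$. Homology has coefficients in a fixed field $\F$, and the target $\R^k$ of a filter carries the supremum norm.

\begin{definition}[Nagata dimension, see \cite{LS}]
A coloring of a metric space has \emph{type $(a,b)$} if every monochromatic $a$-chain has diameter at most $b$. We write $\dim_N Z\le q$, with constant $c\ge1$, if for every $s>0$ there is a coloring of $Z$ with $q+1$ colors of type $(s,cs)$.
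\end{definition}

We have $\dim_N\R^m=\dim_N S^m=m$ \cite{LS}. A space is \emph{$A$-doubling}, for an integer $A$, if every set of diameter $r$ is covered by $A$ sets of diameter at most $r/2$. Such a space has a coloring of type $(s,s)$ with $A^4$ colors. Indeed, take the Voronoi cells of a maximal $s/2$-separated set, and color them greedily so that centers within distance $2s$ get different colors. Thus doubling spaces have finite Nagata dimension.

We use the following version of the pipeline.
\begin{itemize}
\item A \emph{filter} is a 1-Lipschitz map $f:Z\to\R^k$.
\item For each $t>0$ we fix a locally finite cover $\mathbb U_t$ of $\R^k$. Every set of diameter at most $t$ lies in a member of $\mathbb U_t$, and every member has diameter at most $4t$. An example is the usual cover by cubes with $50\%$ overlap, whose side is the power of $2$ in $[2t,4t)$.
\item The \emph{bins} of a dataset $X$ at scale $\eps$ are the sets $X\cap f^{-1}(U)$ with $U\in\mathbb U_\eps$.
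\item Each bin is clustered by DBSCAN \cite{DB} with radius $\eps$ and $MinPts=\mu$. A point is a \emph{core point} of the bin if at least $\mu$ points of the bin lie within $\eps$ of it. Each $\eps$-component of the core points gives one cluster, which may also contain non-core points of the bin within $\eps$ of that component. We allow any assignment of these border points. The case $\mu=1$ is single-linkage.
\item The output is the nerve of the family $\mathbb C^\mu_\eps(X)$ of all clusters.
\end{itemize}

\noindent\textit{Remark-1.} This setting includes H\"older filters. If $|f(x)-f(y)|\le d(x,y)^\alpha$ with $0<\alpha\le1$, then $f$ is a filter on $(Z,d^\alpha)$. Its diagonal is the curve $t=\eps^\alpha$ in the bi-filtration for $d$. Passing from $d$ to $d^\alpha$ only reparametrizes the Vietoris--Rips filtration. It preserves the doubling property and the Nagata dimension.

\subsection{Filtration of cluster covers: DBSCAN with free-border points}

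Let $D^\mu_\eps(X)$ be the complex whose simplices are the nonempty subsets of clusters. By Dowker's theorem \cite{Do,Vi}, its homology is isomorphic to that of the nerve. Under this isomorphism, a map of nerves that sends each cluster to a cluster containing it corresponds to the inclusion of these complexes. We therefore work with $D^\mu_\eps(X)$.

Let $X^\mu_\eps$ be the set of points of $X$ that have at least $\mu$ points of $X$ within distance $\eps$. Put $R^\mu_\eps(X)=R_\eps(X^\mu_\eps)$. This is the degree-Rips filtration \cite{LW} with the degree fixed, and $R^1_\eps(X)=R_\eps(X)$.

\begin{lemma}\label{basic}
Let $X$ be a dataset.
\begin{enumerate}
\item[(i)] Every cluster $Q$ at scale $\eps$ is an $\eps$-connected subset of $X^\mu_{2\eps}$ with $\diam f(Q)\le4\eps$.
\item[(ii)] If $S\subseteq X^\mu_r$ is nonempty and $r$-connected, and $\diam f(S)+2r\le\eps$, then $S$ lies in a cluster at scale $\eps$.
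\item[(iii)] $R^\mu_{\eps/3}(X)\subseteq D^\mu_\eps(X)\subseteq D^\mu_{\eps'}(X)$ whenever $\eps'\ge8\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each point of a cluster is within $\eps$ of one of its core points, which gives (i). In (ii), the $r$-neighborhood of $S$ in $X$ has an image of diameter at most $\eps$, so it lies in a bin. In that bin $S$ is an $\eps$-connected set of core points. For (iii), apply (ii) to a simplex with $r=\eps/3$, and to a cluster with $r=2\eps$.
\end{proof}

Thus the cluster covers at the scales $8^j$, $j\in\mathbb Z$, always form a filtration. Let $e(\eps)$ be the power of $8$ in $[\eps,8\eps)$. We compare the persistence modules
\[
M^\mu_p(X)_\eps=H_p\big(D^\mu_{e(\eps)}(X)\big)\qquad\text{and}\qquad P^\mu_p(X)_\eps=H_p\big(R^\mu_\eps(X)\big).
\]
Two modules $V,W$ are \emph{$C$-interleaved} if there are maps $V_\eps\to W_{C\eps}$ and $W_\eps\to V_{C\eps}$, natural in $\eps$, whose composites are the structure maps. This is an ordinary interleaving on a logarithmic axis. Whenever the unrounded diagonal is a filtration, as in \cite{BD}, its homology is $8$-interleaved with $M^\mu_p(X)$. The rounding therefore affects only constants.

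\begin{definition}[faithful filter]
A filter is \emph{faithful in degree $p$}, with constant $C$, if $M^1_p(X)$ and $P^1_p(X)$ are $C$-interleaved for every dataset $X\subseteq Z$. It is \emph{faithful} if it is faithful in every degree, with a constant that may depend on the degree.
\end{definition}

Following \cite{CK}, call a filter \emph{$L$-light}, where $L\ge1$, if for every $\eps>0$ each $\eps$-chain $P$ with $\diam f(P)\le\eps$ has diameter at most $L\eps$.

\begin{lemma}\label{light}
If $f$ is $L$-light, then $M^\mu_p(X)$ and $P^\mu_p(X)$ are $32L$-interleaved for all $X$, $\mu$ and $p$.
\end{lemma}

\begin{proof}
By Lemma \ref{basic}(i), a cluster at scale $e$ has diameter at most $4Le$. Hence $R^\mu_{e/3}(X)\subseteq D^\mu_e(X)\subseteq R^\mu_{4Le}(X)$.
\end{proof}

\section{Faithfulness via Loops in a Bin}\label{crit}

\begin{definition}[loop-free filter]
Let $p\ge1$ and $\Lambda\ge2$. A filter $f$ is \emph{$(p,\Lambda)$-acyclic} if the map
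\[
H_p(R_\eps(Y))\longrightarrow H_p(R_{\Lambda\eps}(Y))
\]
is zero for every $\eps>0$ and every dataset $Y$ with $\diam f(Y)\le\eps$. It is \emph{loop-free}, with constant $\Lambda$, if it is $(1,\Lambda)$-acyclic.
\end{definition}

Up to a factor $4$ in the scale, the sets $Y$ in this definition are the subsets of bins.

\begin{lemma}\label{nec}
If $f$ is faithful in degree one with constant $C\ge2$, then $f$ is loop-free with constant $C^2$.
\end{lemma}

\begin{proof}
Let $\diam f(Y)\le\eps$, and run mapper on $Y$ at the scale $e=e(C\eps)$. One bin is all of $Y$. Hence $D^1_e(Y)$ is a disjoint union of simplices, one for each $e$-component of $Y$, and $M^1_1(Y)_{C\eps}=0$. The map $H_1(R_\eps(Y))\to H_1(R_{C^2\eps}(Y))$ factors through this group.
\end{proof}

The converse takes two steps. We first pass from loops to cycles of every degree, and we then build the interleaving.

\subsection{From degree one to all degrees}

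A flag complex whose induced subcomplexes have no homology in degree one comes from a chordal graph, and so it has no homology in any positive degree (compare \cite{Fr}). The next proposition is a persistent analogue of this fact. The usual proof removes one vertex at a time, which here would cost a constant factor in scale for each data point. Instead, we cut a cycle apart in a bounded number of rounds.

\begin{prop}\label{raise}
Suppose $\dim_NZ\le q$ with constant $c$, and let $\ell=\lceil\log_2(q+1)\rceil$. If $p\ge2$ and $f$ is $(p-1,\lambda)$-acyclic, then $f$ is $(p,5c\lambda^\ell)$-acyclic.
\end{prop}

\begin{proof}
Let $\diam f(Y)\le\eps$, and let $z$ be a $p$-cycle in $R_\eps(Y)$. Put $S=\lambda^\ell\eps$. Choose a coloring of $Y$ of type $(3S,3cS)$ with $2^\ell$ colors, some of which may be unused. For a set $I$ of colors, let $Y_I(r)$ be the set of points of $Y$ within distance $r$ of a point whose color is in $I$.

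We claim that for $0\le j\le\ell$ the colors can be divided into $2^j$ blocks $I$ of equal size so that, as chains,
\[
z=\sum_I z_I,\qquad z_I\ \text{ a $p$-cycle in }\ R_{\lambda^j\eps}\big(Y_I(\lambda^j\eps)\big).
\]
This holds for $j=0$. Suppose it holds for some $j<\ell$, and put $s=\lambda^j\eps$. Divide a block $I$ into halves $I'$ and $I''$, so that $Y_I(s)=Y_{I'}(s)\cup Y_{I''}(s)$. Write $z_I=u+v$, where $u$ consists of the terms whose simplices meet $Y_{I'}(s)$. The vertices of $u$ lie in $Y_{I'}(2s)$, and those of $v$ lie in $Y_{I''}(s)$. Therefore $\partial u=-\partial v$ is a $(p-1)$-cycle in $R_s(W)$, where
\[
W=Y_{I'}(2s)\cap Y_{I''}(s).
\]
Since $\diam f(W)\le s$, we have $\partial u=\partial w$ for some $p$-chain $w$ in $R_{\lambda s}(W)$. Put $z_{I'}=u-w$ and $z_{I''}=v+w$. These are cycles with sum $z_I$, and they lie in the required complexes because $\lambda\ge2$. This proves the claim.

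For $j=\ell$, each block is a single color. An $S$-chain in $Y_I(S)$ is then pointwise within $S$ of a monochromatic $3S$-chain. Hence every $S$-component of $Y_I(S)$ has diameter at most $(3c+2)S\le5cS$, and it spans a simplex of $R_{5cS}(Y)$. The cycle $z_I$ is a sum of cycles supported on these components, so it bounds in $R_{5cS}(Y)$. The same is then true of $z$.
\end{proof}

\subsection{Interleaving with the Vietoris--Rips filtration}

We use a filtered form of the acyclic carrier theorem. Similar forms appear in \cite{TP}.

\begin{lemma}\label{carrier}
Let $K$ be a finite complex. For each simplex $\sigma$ of $K$, let $E_0(\sigma)\subseteq\dots\subseteq E_{p+1}(\sigma)$ be nonempty subcomplexes of a complex $E$, with $E_j(\tau)\subseteq E_j(\sigma)$ when $\tau\subseteq\sigma$. Suppose that $\widetilde H_j(E_j(\sigma))\to\widetilde H_j(E_{j+1}(\sigma))$ is zero for $0\le j\le p$. Call a chain map on the $(p+1)$-skeleton of $K$ \emph{carried} if it preserves augmentation and sends each $j$-simplex $\sigma$ to a chain in $E_j(\sigma)$. Then carried maps exist, and they all induce the same map $H_p(K)\to H_p(E)$.
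\end{lemma}

\begin{proof}
Send each vertex $v$ to a vertex of $E_0(v)$. Suppose $\phi$ is defined in degrees at most $j$, and let $\sigma$ be a $(j+1)$-simplex. Then $\phi\partial\sigma$ is a reduced cycle in $E_j(\sigma)$, and we let $\phi\sigma$ be a filling of it in $E_{j+1}(\sigma)$.

Given two carried maps $\phi,\phi'$, we construct a chain homotopy $h$ in degrees $j\le p$ by the same induction. For a $j$-simplex $\sigma$, the chain $\phi\sigma-\phi'\sigma-h\partial\sigma$ is a reduced cycle in $E_j(\sigma)$. Let $h\sigma$ be a filling of it in $E_{j+1}(\sigma)$.
\end{proof}

Intersections of clusters need not even be connected, so we use unions of clusters as carriers.

\begin{prop}\label{inter}
Suppose $f$ is $(j,\Lambda_j)$-acyclic for $1\le j\le p$. Then $M^\mu_p(X)$ and $P^\mu_p(X)$ are $(96\,\Lambda_1\cdots\Lambda_p)$-interleaved for every dataset $X$, every $\mu$, and every assignment of border points.
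\end{prop}

\begin{proof}
We omit $X$ from the notation, and $e,e'$ denote powers of $8$. For a simplex $\sigma$ of $D^\mu_e$, let $T_e(\sigma)$ be the union of the clusters at scale $e$ that meet $\sigma$. It grows with $\sigma$. One of these clusters contains $\sigma$, and so it meets all the others. By Lemma \ref{basic}(i),
\begin{equation}\label{star}
T_e(\sigma)\text{ is $e$-connected},\qquad \sigma\subseteq T_e(\sigma)\subseteq X^\mu_{2e},\qquad \diam f(T_e(\sigma))\le12e.
\end{equation}
Put $a_0=a_1=12$ and $a_{j+1}=\Lambda_ja_j$ for $1\le j\le p$, and write $a=a_{p+1}$. Define
\[
E^e_j(\sigma)=R_{a_je}(T_e(\sigma))\subseteq R^\mu_{ae}.
\]
By \eqref{star}, these complexes satisfy the hypotheses of Lemma \ref{carrier}. For $j=0$ this uses connectedness, and for $j\ge1$ it uses the acyclicity of $f$ at the scale $a_je\ge12e$. We obtain a carried map $\phi_e$ and an induced map
\[
\psi_e:H_p(D^\mu_e)\to H_p(R^\mu_{ae}).
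\]
We now apply the uniqueness in Lemma \ref{carrier} three times.

\begin{itemize}
\item If $e\le e'$, then $T_e(\sigma)\subseteq T_{e'}(\sigma)$ by Lemma \ref{basic}(iii). So $\phi_e$ and the restriction of $\phi_{e'}$ to $D^\mu_e$ are both carried by $E^{e'}$. Hence $\psi_e$ is natural in $e$.
\item On $R^\mu_{e/3}\subseteq D^\mu_e$, the map $\sigma\mapsto\sigma$ is carried by $E^e$. Hence the composite $H_p(R^\mu_{e/3})\to H_p(D^\mu_e)\to H_p(R^\mu_{ae})$ is induced by inclusion.
\item Let $e'\ge3ae$, so that $e'\ge16e$. By \eqref{star} and Lemma \ref{basic}(ii) with $r=2e$, the set $T_e(\sigma)$ spans a simplex of $D^\mu_{e'}$. These full simplices carry both $\phi_e$ and the inclusion. Hence the composite $H_p(D^\mu_e)\to H_p(R^\mu_{ae})\to H_p(D^\mu_{e'})$ is induced by inclusion.
\end{itemize}
Since $\eps\le e(\eps)<8\eps$, the maps $\psi_{e(\eps)}$ and the inclusions of Lemma \ref{basic}(iii) give an $8a$-interleaving.
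\end{proof}

\begin{theorem}[Loop criterion]\label{main}
Suppose $\dim_NZ\le q<\infty$ with constant $c$, and let $f:Z\to\R^k$ be a filter. Over any fixed field, the following are equivalent.
\begin{enumerate}
\item[(a)] $f$ is faithful in degree one.
\item[(b)] $f$ is loop-free.
\item[(c)] For each $p\ge0$ there is $C_p$ such that $M^\mu_p(X)$ and $P^\mu_p(X)$ are $C_p$-interleaved for every dataset $X\subseteq Z$, every $\mu$, and every assignment of border points.
\item[(d)] $f$ is faithful in every degree.
\end{enumerate}
If (a) holds with constant $C\ge2$, then (b) holds with constant $C^2$. If (b) holds with constant $\Lambda$, then (c) holds with
\[
C_p=96\,\Lambda_1\cdots\Lambda_p,\qquad \Lambda_1=\Lambda,\qquad \Lambda_{j+1}=5c\,\Lambda_j^{\lceil\log_2(q+1)\rceil}.
\]
\end{theorem}

\begin{proof}
Lemma \ref{nec} gives (a)$\Rightarrow$(b). Propositions \ref{raise} and \ref{inter} give (b)$\Rightarrow$(c). The implications (c)$\Rightarrow$(d)$\Rightarrow$(a) are immediate.
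\end{proof}

\noindent\textit{Remark-2.} The constants do not depend on $k$, on $MinPts$, or on the number of data points. The assumption on $Z$ is used only in degrees $p\ge2$. We do not know whether it can be removed there.

\section{Linear and Smooth Filters}\label{smoothsec}

We begin with one way to verify the criterion and one way to violate it.

\begin{lemma}\label{missing}
Let $W\subseteq Z$ and $L\ge1$. Suppose there is a 1-Lipschitz function $u:W\to\R$ with
\[
d(x,y)\le L\big(|f(x)-f(y)|+|u(x)-u(y)|\big)\qquad\text{for all }x,y\in W.
\]
Then the restriction of $f$ to $W$ is loop-free with constant $2L$.
\end{lemma}

\begin{proof}
Let $Y\subseteq W$ be finite with $\diam f(Y)\le\eps$. Let $J$ be the complex of subsets of $Y$ on which $u$ varies by at most $\eps$. Then $R_\eps(Y)\subseteq J\subseteq R_{2L\eps}(Y)$. The link in $J$ of a vertex minimizing $u$ is a simplex or is empty. Removing such vertices one at a time shows that the components of $J$ are contractible.
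\end{proof}

\begin{corollary}\label{linear}
The projection $\R^N\to\R^{N-1}$ that forgets one coordinate is faithful. In particular, mapper with the height filter approximates the persistent homology of every planar point cloud, with a factor depending only on the degree.
\end{corollary}

\begin{proof}
Apply Lemma \ref{missing}, with $u$ the forgotten coordinate, and then Theorem \ref{main}.
\end{proof}

Call a map $\varphi:Y\to\R/\mathbb Z$ \emph{$r$-slow} if points at distance at most $r$ have images at distance less than $1/3$. For such a pair of points, let $\theta(x,y)\in(-1/3,1/3)$ represent $\varphi(y)-\varphi(x)$. The sum of $\theta$ along a closed $r$-chain is an integer, called its \emph{winding number}.

\begin{lemma}\label{wind}
Let $\varphi$ be $r$-slow. If a closed $r$-chain bounds in $R_r(Y)$ over $\F$, then its winding number is zero in $\F$.
\end{lemma}

\begin{proof}
The sum of $\theta$ around a triangle is an integer of absolute value less than $1$, so $\theta$ is a cocycle. Choose real representatives $\hat\varphi(x)$ of $\varphi(x)$. Then $\theta(x,y)-\hat\varphi(y)+\hat\varphi(x)$ is an integer cocycle whose value on a closed chain is the winding number.
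\end{proof}

\begin{theorem}[Faithful $C^1$ filters]\label{smooth}
Let $Z$ be a closed connected Riemannian manifold of dimension $m\ge1$, and let $f:Z\to\R^k$ be a $C^1$ filter. Over any field, $f$ is faithful if and only if $\rank df\ge m-1$ everywhere and no fiber of $f$ contains a simple closed curve.
\end{theorem}

\begin{proof}
The space $Z$ is doubling, so by Theorem \ref{main} it suffices to decide when $f$ is loop-free.

Suppose a fiber contains a simple closed curve. A homeomorphism from this curve to $\R/\mathbb Z$ is $r$-slow for some $r>0$. For every small $\eps$, the curve contains a closed $\eps$-chain of winding number $1$. By Lemma \ref{wind}, this chain does not bound at scale $r$ on its own vertex set. So $f$ is not loop-free.

Suppose next that $\ker df_x$ contains a 2-plane. In a 2-bi-Lipschitz chart centered at $x$, take the circle of small radius $r$ about $x$ in that plane. Its angle function is $r/2$-slow, and its image under $f$ has diameter $o(r)$. A fine chain around this circle gives a loop that is born at a scale $o(r)$ and survives to scale $r/2$. Again $f$ is not loop-free.

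Conversely, assume the two conditions, and suppose that $f$ is not loop-free. For each $i\ge2$ there are $\eps_i>0$ and a dataset $Y_i$ such that $\diam f(Y_i)\le\eps_i$ and the map $H_1(R_{\eps_i}(Y_i))\to H_1(R_{i\eps_i}(Y_i))$ is nonzero. By passing to a component, we may assume that $Y_i$ is $\eps_i$-connected. We have $i\eps_i<\diam Z$, so $\eps_i\to0$. A subsequence of the $Y_i$ therefore converges in the Hausdorff distance to a compact connected set $K$ on which $f$ is constant.

We claim that $K$ is a point or a $C^1$ arc. Suppose it is not a point, and let $x\in K$. Some $m-1$ coordinates of $f$ have independent differentials at $x$. So there is a small closed $C^1$ coordinate box $B$ centered at $x$, not containing $K$, such that $K\cap B$ lies in one axis $I$ of the box. Since $K$ is compact and connected, every component of $K\cap B$ meets $\partial B$, and hence contains an endpoint of $I$. Thus $K\cap B$ has at most two components, and near $x$ the set $K$ is a nondegenerate subinterval of $I$. It follows that $K$ is a compact connected $C^1$ curve, possibly with boundary. It is not a closed curve, which proves the claim.

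If $K$ is an arc, then $\ker df$ is its tangent line at each of its points. In that case let $u$ be a $C^1$ function on $Z$ that extends arc length on $K$. If $K$ is a point, choose $u$ so that $du$ is injective on $\ker df$ there. Rescale $u$ to be 1-Lipschitz. In both cases $(f,u)$ is injective on $K$ and is an immersion at every point of $K$. It is therefore bi-Lipschitz on a neighborhood $W$ of $K$. For large $i$ in the subsequence we have $Y_i\subseteq W$, which contradicts Lemma \ref{missing}.
\end{proof}

For example, no real-valued $C^1$ filter on a closed surface is faithful, since it has a critical point. On the other hand, a filter from a closed surface to $\R^2$ is faithful whenever its only singularities are folds and cusps.

\section{Number of Filter Functions}\label{number}

\subsection{Lower bound: doubling spaces, rational coefficients}

In this subsection $\F=\mathbb Q$. We write $\dim$ for topological dimension. We use the following classical facts about a compact metric space $Y$.
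\begin{itemize}
\item[(D1)] If every continuous map from a closed subset of $Y$ to the circle extends over $Y$, then $\dim Y\le1$ \cite[Theorem VI 4]{HW}.
\item[(D2)] If $g:Y\to\R^k$ is continuous and all its fibers have dimension at most $1$, then $\dim Y\le k+1$ \cite[Theorem VI 7]{HW}.
\item[(D3)] If $\dim Y\le m$ and $\delta>0$, then $Y$ is covered by $m+1$ finite families, each consisting of pairwise disjoint closed sets of diameter less than $\delta$ \cite{Os}.
\end{itemize}
Our passage from topological to Nagata dimension follows an idea used for self-similar spaces by Buyalo and Lebedeva \cite{BL}. See also \cite{LR} for the relation between Nagata dimension and tangents.

Fix $A$, $k$ and $\Lambda$. Let $\mathcal Y$ be the class of pairs $(Y,g)$ in which $Y$ is a nonempty finite $A$-doubling space and $g:Y\to\R^k$ is a loop-free filter with constant $\Lambda$. This class is closed under passing to nonempty subsets, translating $g$, and multiplying both the metric and $g$ by a positive number.

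\begin{lemma}\label{limit}
Let $(Y_i,g_i)\in\mathcal Y$ with $\diam Y_i\le1$. Then a subsequence of the $Y_i$ can be embedded isometrically in one compact space so that it converges, in the Hausdorff distance, to a compact set $Y$ with $\dim Y\le k+1$.
\end{lemma}

\begin{proof}
The spaces $Y_i$ are uniformly totally bounded, so Gromov's compactness theorem \cite{Gr} gives the embedding and the limit $Y$. Translate $g_i$ so that its image contains $0$. Along a further subsequence, the graphs of the $g_i$ converge to the graph of a 1-Lipschitz map $g:Y\to\R^k$.

Let $F$ be a fiber of $g$, let $K\subseteq F$ be closed, and let $\varphi:K\to\R/\mathbb Z$ be continuous. By (D1) and (D2), it suffices to extend $\varphi$ over $F$. Choose $s>0$ so that $\varphi$ is $3\Lambda s$-slow.

Consider a closed $s$-chain in $K$, with vertex set $P$. For large $i$ we can identify $P$ with a subset $P_i\subseteq Y_i$ by moving each point a distance that tends to zero. Since $g$ is constant on $P$, for large $i$ we have
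\[
\diam g_i(P_i)\le2s,\qquad R_s(P)\subseteq R_{2s}(P_i),\qquad R_{2\Lambda s}(P_i)\subseteq R_{3\Lambda s}(P).
\]
As $g_i$ is loop-free, the chain bounds in $R_{3\Lambda s}(P)$ over $\mathbb Q$. By Lemma \ref{wind}, its winding number is zero.

Choose a base point in each $s$-component of $K$, together with a real representative of its image under $\varphi$. Summing $\theta$ along $s$-chains from the base points now gives a well-defined lift $\tilde\varphi:K\to\R$ of $\varphi$. This lift is continuous, because $\tilde\varphi(y)-\tilde\varphi(x)=\theta(x,y)$ when $d(x,y)\le s$. By Tietze's theorem it extends over $F$, and hence so does $\varphi$.
\end{proof}

\begin{lemma}\label{local}
For every $\delta\in(0,1]$ there is $\eta(\delta)\in(0,\delta]$ with the following property. If $(Y,g)\in\mathcal Y$ and $\diam Y\le1$, then $Y$ has a coloring of type $(\eta(\delta),\delta)$ with $k+2$ colors.
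\end{lemma}

\begin{proof}
Otherwise there are $(Y_i,g_i)\in\mathcal Y$ of diameter at most $1$ with no such coloring of type $(1/i,\delta)$. Let $Y$ be a limit given by Lemma \ref{limit}. By (D3), cover $Y$ by $k+2$ finite families of disjoint closed sets of diameter less than $\delta/2$. Choose $0<\tau<\delta/4$ so that distinct sets in the same family are more than $3\tau$ apart.

Take $i$ in the subsequence so large that both $1/i$ and the Hausdorff distance from $Y_i$ to $Y$ are at most $\tau$. For each point of $Y_i$, choose a nearest point of $Y$, and use as its color a family that covers this nearest point. Along a monochromatic $1/i$-chain, the chosen nearest points stay in a single member of the family. The chain thus has diameter at most $\delta/2+2\tau\le\delta$, which is a contradiction.
\end{proof}

\begin{lemma}\label{union}
Let $P$ and $Q$ be disjoint sets colored from the same set of colors, with types $(a,b)$ and $(a',b')$. If $b'+2a'\le a$, then the resulting coloring of $P\cup Q$ has type $(a',b+2a)$.
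\end{lemma}

\begin{proof}
In a monochromatic $a'$-chain, each run of consecutive points of $Q$ has diameter at most $b'$. This proves the bound if the chain misses $P$. Otherwise its points in $P$ form a monochromatic $a$-chain, and every other point is within $a$ of one of them.
\end{proof}

\begin{theorem}[Degree-one barcodes bound the dimension]\label{lower}
Let $Z$ be $A$-doubling. Suppose that a filter $f:Z\to\R^k$ is faithful in degree one over $\mathbb Q$, with constant $C\ge2$. Then $\dim_NZ\le k+1$, with a constant that depends only on $A$, $k$ and $C$.
\end{theorem}

\begin{proof}
Take $\Lambda=C^2$. By Lemma \ref{nec}, every nonempty dataset in $Z$, with the restriction of $f$, belongs to $\mathcal Y$.

Let $(Y,g)\in\mathcal Y$ and put $J=A^4$. The coloring of type $(1,1)$ from section \ref{pipe} partitions $Y$ into sets $Y^1,\dots,Y^J$ whose 1-components have diameter at most $1$. Put $\delta_1=1$ and $\delta_{j+1}=\eta(\delta_j)/3$. By applying Lemma \ref{local} to each 1-component, we color $Y^j$ with $k+2$ colors and with type $(\eta(\delta_j),\delta_j)$.

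We have $\delta_{j+1}+2\eta(\delta_{j+1})\le\eta(\delta_j)\le1$. So Lemma \ref{union} shows inductively that the coloring of $Y^1\cup\dots\cup Y^j$ has type $(\eta(\delta_j),2j)$. Put $c=2J/\eta(\delta_J)$. Since $\mathcal Y$ is closed under rescaling, each of its members has a coloring of type $(s,cs)$ with $k+2$ colors, for every $s>0$.

Finally, a coloring of $Z$ that fails to have this type already fails on a finite subset. The compactness of $\{1,\dots,k+2\}^Z$ therefore gives such a coloring of all of $Z$.
\end{proof}

The constant in Theorem \ref{lower} comes from compactness and is not explicit. The proof uses characteristic zero to conclude that winding numbers vanish.

\subsection{Upper bound and sharpness}

\begin{lemma}\label{sphere}
Let $0\le k<m$ and $0<\alpha\le1$. For all small $\delta>0$ there is a dataset $X$ in the unit sphere $S^m\subseteq\R^{m+1}$, with $O(\delta^{-m})$ points, that has the following property. If $M^1_m(X)$ and $P^1_m(X)$ are $C$-interleaved for some filter $(X,d^\alpha)\to\R^k$, then $KC^2\ge\delta^{-\alpha}$, where $K$ depends only on $k$.
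\end{lemma}

\begin{proof}
Let $X$ be the vertex set of a triangulation of $S^m$ with simplices of diameter at most $\delta$ and $O(\delta^{-m})$ vertices. Unit vectors at distance at most $1$ have inner product at least $1/2$. So the affine extension of the inclusion of $X$ maps $R_1(X)$ into $\R^{m+1}\setminus\{0\}$. It sends the fundamental cycle to a generator. Hence, in the metric $d^\alpha$, the structure map of $P^1_m(X)$ from $\delta^\alpha$ to $1$ is nonzero.

It remains to show that the structure maps of $M^1_m(X)$ from $\eps$ to $K\eps$ vanish. Put $e=e(\eps)$, and color $\R^k$ with $k+1$ colors and type $(12e,12c_ke)$, where $c_k$ depends only on $k$. The $4e$-neighborhoods of the $12e$-components of the color classes form a cover $\mathbb V$ in which each point lies in at most $k+1$ sets. The cover $\mathbb U_e$ refines $\mathbb V$, and $\mathbb V$ refines $\mathbb U_{e'}$ for $e'\ge(12c_k+8)e$. Single-linkage at scale $e$ in the bins of $\mathbb V$ gives a nerve of dimension at most $k$. With $K=8(12c_k+8)$, the structure map factors through the homology of this nerve, which is zero in degree $m$.
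\end{proof}

\begin{definition}[filter number]
Let $\kappa(Z)$ be the least $k$ such that, for some $\alpha\in(0,1]$, there is a filter $(Z,d^\alpha)\to\R^k$ that is faithful over $\mathbb Q$.
\end{definition}

\begin{corollary}\label{count}
Every nonempty doubling space satisfies
\[
\dim_NZ-1\le\kappa(Z)\le\dim_NZ.
\]
Both values occur in every dimension $m\ge1$, since $\kappa(\R^m)=m-1$ and $\kappa(S^m)=m$.
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{lower} applied to $(Z,d^\alpha)$. For the upper bound we use David's theorem \cite{Da}: if $\dim_NZ=q<\infty$ and $0<\alpha<1$, then $(Z,d^\alpha)$ has a Lipschitz light map to $\R^q$. After division by a constant this map is an $L$-light filter for some $L$, and it is faithful by Lemma \ref{light}. The two examples now follow from Corollary \ref{linear} and Lemma \ref{sphere}.
\end{proof}

\section{Random Filters}\label{randsec}

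The upper bound in Corollary \ref{count} requires a filter adapted to $Z$. We now show that, for Euclidean data, a filter can instead be drawn at random from a distribution that ignores the shape of the data.

Call $X\subseteq\R^N$ \emph{$(A,s)$-homogeneous} if, for $0<r\le R$, every $r$-separated subset of $X$ in a ball of radius $R$ has at most $A(R/r)^s$ points. The subsets of a compact smooth $m$-dimensional submanifold are $(A,m)$-homogeneous for a common $A$. A \emph{fractional Brownian field} of index $\alpha\in(0,1)$ is a centered Gaussian field $B$ on $\R^N$ with $\mathbb E(B(x)-B(y))^2=d(x,y)^{2\alpha}$, where $d$ is the Euclidean distance.

The next lemma is a form of local nondeterminism (compare \cite{Pi}) whose constant does not depend on $N$. Its proof uses Schoenberg's integral formula \cite{Sc}.

\begin{lemma}\label{small}
Let $x_0,\dots,x_\ell$ be $\rho$-separated points of an $(A,s)$-homogeneous set. For every $w>0$,
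\[
\Pr\big(|B(x_j)-B(x_0)|\le w\text{ for all }j\big)\le(K_1w/\rho^\alpha)^\ell,
\]
where $K_1$ depends only on $A$, $s$ and $\alpha$.
\end{lemma}

\begin{proof}
The matrix $G_u=\big(\exp(-d(x_i,x_j)^2/u^2)\big)_{ij}$ is positive semidefinite for every $u>0$. The sum of the off-diagonal entries in any row is at most $\sum_{r\ge1}A(r+1)^s\exp(-r^2\rho^2/u^2)$. This is at most $1/2$ when $u\le\beta\rho$, for some $\beta=\beta(A,s)>0$. For these $u$, all eigenvalues of $G_u$ are at least $1/2$.

By scaling, $r^{2\alpha}=c_\alpha\int_0^\infty(1-\exp(-r^2/u^2))u^{2\alpha-1}\,du$ for a constant $c_\alpha>0$. So if $\sum_j a_j=0$, then
\[
\operatorname{Var}\sum_ja_jB(x_j)=-\frac12\sum_{i,j}a_ia_j\,d(x_i,x_j)^{2\alpha}
=\frac{c_\alpha}2\int_0^\infty a^{T}G_ua\;u^{2\alpha-1}\,du\ge\beta'\rho^{2\alpha}\sum_ja_j^2,
\]
where $\beta'=\beta'(A,s,\alpha)>0$. The covariance matrix of $(B(x_j)-B(x_0))_{j=1}^\ell$ therefore has all eigenvalues at least $\beta'\rho^{2\alpha}$. The density of this vector is at most $(2\pi\beta'\rho^{2\alpha})^{-\ell/2}$, and the lemma follows.
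\end{proof}

\begin{theorem}[Gaussian filters]\label{random}
Let $X\subseteq\R^N$ be an $(A,s)$-homogeneous set of $n\ge3$ points. Let $k\ge1$ and $\alpha\in(0,1)$ satisfy $\alpha k>s-1$. Let $B_1,\dots,B_k$ be independent fractional Brownian fields of index $\alpha$, and put
\[
f=\frac{(B_1,\dots,B_k)}{H},\qquad H=\sqrt{2\log(2kn^3)},\qquad b=1+\frac{s+k/2}{\alpha k-s+1}.
\]
With probability at least $1-1/n$, the map $f$ is a filter on $(X,d^\alpha)$, and in this metric $M^\mu_p(Y)$ and $P^\mu_p(Y)$ are $K(\log n)^{\alpha b}$-interleaved for all $Y\subseteq X$, all $\mu$ and all $p$. The constant $K$ depends only on $A$, $s$, $k$ and $\alpha$.
\end{theorem}

\begin{proof}
Distances in this proof are Euclidean. Let $\mathcal H$ be the event that $|f(x)-f(y)|\le d(x,y)^\alpha$ for all $x,y\in X$. By the Gaussian tail bound, $\mathcal H$ fails with probability at most $kn^2\exp(-H^2/2)=1/(2n)$.

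Put $\ell=\lceil\log(2n^5)\rceil$. Let $h$ be the least positive multiple of $3$ such that
\begin{equation}\label{choice}
3A(2\ell)^s\,h^{s-1}\,(2K_1Hh^{-\alpha})^k\le\exp(-1).
\end{equation}
It exists because $\alpha k>s-1$. The number $L=8\ell h$ is $O((\log n)^b)$.

Fix $\eps>0$ and $x_0\in X$, and put $\rho=h\eps$. Call an $\eps$-chain $P$ in $X$ \emph{bad} if it starts at $x_0$, has $\diam f(P)\le\eps^\alpha$, and has $\diam P>4\ell\rho$. We bound the probability that $\mathcal H$ holds and a bad chain exists.

Choose a maximal $\eps$-separated subset of $X$, and call its elements net points. At most $A(2\ell h)^s$ net points lie within $2\ell\rho$ of $x_0$. For $1\le j\le\ell$, divide $[(2j-1)\rho,2j\rho)$ into $h/3$ half-open intervals of length $3\eps$. One of them, say $[r_j,r_j+3\eps)$, contains the distances from $x_0$ of at most $3A(2\ell)^sh^{s-1}$ net points. Let $S_j$ be the set of these net points. It does not depend on $f$.

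A bad chain reaches distance more than $2\ell\rho$ from $x_0$. So for each $j$ it has a point whose distance from $x_0$ lies in $[r_j+\eps,r_j+2\eps)$. A nearest net point $x_j$ then belongs to $S_j$, and on $\mathcal H$ it satisfies $|f(x_j)-f(x_0)|\le2\eps^\alpha$. For any choice of $x_j\in S_j$, the points $x_0,\dots,x_\ell$ are $\rho$-separated. By Lemma \ref{small} and independence, a fixed choice satisfies all these inequalities with probability at most $(2K_1Hh^{-\alpha})^{k\ell}$. Summing over the choices and using \eqref{choice} gives the bound $\exp(-\ell)\le1/(2n^5)$.

Now suppose that, for some $\eps_0>0$, an $\eps_0$-chain $P$ has $\diam f(P)\le\eps_0^\alpha$ and diameter $\Delta>L\eps_0$. Round $\eps_0$ up to a power $\eps$ of $2$. Then $P$ is bad for $\eps$ and its own first point. Since $\Delta\le n\eps_0$, we have $\eps\in[\Delta/n,\Delta]$. As $\Delta$ is a distance in $X$, there are at most $n^3$ possible values of $\eps$, and there are $n$ possible first points.

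By a union bound, with probability at least $1-1/n$ the event $\mathcal H$ holds and no such chain exists. Then $f$ is an $L^\alpha$-light filter on $(X,d^\alpha)$, and Lemma \ref{light} completes the proof.
\end{proof}

\begin{corollary}
For any $n\ge3$ points on a fixed compact smooth $m$-dimensional submanifold of Euclidean space, $m\ge1$, the filter of Theorem \ref{random} with $k=m$ and a fixed $\alpha\in(1-1/m,1)$ is, with probability at least $1-1/n$, faithful on these points in all degrees with a constant polylogarithmic in $n$. On suitable $n$-point subsets of $S^m$, every filter for $d^\alpha$ with fewer than $m$ coordinates has constant $\Omega(n^{\alpha/(2m)})$ in degree $m$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{random} with $s=k=m$, and Lemma \ref{sphere}.
\end{proof}

\end{document}
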